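# Unconditional Depth Bounds for RoPE-based Transformers with Arbitrary Number Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant-depth Transformers with Rotary Position Embedding (RoPE) and polynomial precision cannot evaluate arithmetic formulas unless $\mathsf{TC}^0=\mathsf{NC}^1$. That bound tolerates any $\mathsf{TC}^0$ embedding of the constants. We ask whether the hypothesis can be dropped without restricting the embedding. We show that it can, in real arithmetic and in floating-point arithmetic that does not amplify rounding errors.

We give an explicit formula of length at most $n$ whose constants have $b=\mathrm{poly}(n)$ bits. No Transformer of size $n^c$ with at most $\frac1{10}\log\log\log n$ sublayers evaluates it to $b$ bits on more than a $2^{-n}$ fraction of the inputs. The weights, rotary frequencies and embedding tables may be arbitrary real numbers. The bound extends to the one-bit question of whether the value exceeds a numerically supplied threshold, even with $n^c$ steps of chain of thought. In contrast, $\log\log n$ sublayers suffice. The main tool replaces arbitrary embedding tables by affine embeddings at no cost in depth.

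## 1 Introduction

Language models are routinely asked to calculate, and their accuracy depends on how numbers are presented to them. A number may be split into digit groups [Cha22], written into one coordinate [GPE+23], expanded in Fourier features [ZFS+25], or looked up in a learned table. The choice can change the computation: with a logarithmic embedding, a long product takes a single exponential.

Circuit complexity gives limitations that survive these choices. Chen, Li, Liang, Long, Shi and Song [CLL+24] place constant-depth RoPE-based Transformers with $\mathrm{poly}(n)$ precision in $\mathsf{TC}^0$. They deduce that hidden dimension $O(n)$ is not enough for arithmetic formula evaluation unless $\mathsf{TC}^0=\mathsf{NC}^1$. Their first map $g_0$, which embeds the input, may be any $\mathsf{TC}^0$ function.

Two features of that result suggest that its hypothesis is avoidable. The problem is algebraic, and superpolynomial lower bounds are known for constant-depth algebraic circuits [LST21]. Also, the precision may be a much larger polynomial than the width, so the network has no room to spell out the bits of its input.

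The obstacle is $g_0$. Algebraic lower bounds differentiate with respect to the input, and a lookup table on a finite vocabulary has no derivatives. Nor does the table create a communication bottleneck, since one real coordinate can store a whole group of constants. This leads to our question:

<p align="center"><i>Can some embedding of the constants make up for the depth that formula evaluation requires?</i></p>

We prove that none can, with no complexity assumption. Our contributions are the following.

- If a small smooth circuit with arbitrary embeddings locates the value of a set-multilinear polynomial on even an exponentially small fraction of a grid, then the same circuit with affine embeddings reproduces the polynomial's coefficients as mixed derivatives (Theorem 4.3).
- Evaluating an explicit formula to polynomially many bits requires $\Omega(\log\log\log n)$ sublayers, for all embeddings and all real weights (Theorem 5.6).
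- Comparing the value with a threshold requires the same depth, even with polynomially long chain of thought. Only the threshold has to be embedded affinely (Theorem 5.7).
- The evaluation bound holds in $p$-bit floating point for weights as large as $2^{p/\log n}$ (Corollary 5.8). With $\log\log n$ sublayers and hidden dimension $O(n)$, both tasks are solved exactly (Proposition 5.9).

**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes the models. Section 4 eliminates the embeddings, and Section 5 derives the hardness results. Sections 6 and 7 summarize and state what remains open. Deferred proofs are in the appendices.

## 2 Related Work

**Limitations of Transformers.** The $\mathsf{TC}^0$ simulations of [MS23, Chi24, CLL+24] and the arithmetic lower bounds of [FZG+23] give conditional hardness. Unconditional bounds are known for one layer at infinite precision [Koz24]. For multi-layer decoders they are known when the product of head count, dimension and precision is a small power of the length [CPW24].

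For real-valued multi-layer Transformers, Dooley et al. [DYZ+26] use the VC-dimension bounds of [KM97] to prove inexpressibility results and to limit how many bits of a number can be extracted. See also [CF26]. These are capacity arguments, whereas our task is solved by a slightly deeper network of linear width. To our knowledge, no earlier bound covers unmasked multi-layer attention, arbitrary polynomial width and arbitrary embeddings for a task that more depth solves.

**Algebraic complexity and neural networks.** Saha, Xu, Ye and Yu [SXYY26] and Lin and Myrisiotis [LM26] use arithmetic circuits with $\exp$ and $\ln$ to bound the cost of evaluating a Transformer exactly on real inputs. Our hard polynomial and rank measure are those of Limaye, Srinivasan and Tavenas [LST21]. Section 5.2 adapts their argument to analytic gates and treats roots in the spirit of [CKS19]. For exact computation on real inputs, a Transformer lower bound is a short step from [LST21] by Taylor expansion. The new part of this paper is Section 4.

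**Tame geometry.** We rely on Khovanskii's theorem [Kho91]. Lemma 4.1 is in the tradition of Yomdin's quantitative Sard theory [YC04]. Lemma 4.2 combines genericity arguments like those of [KM97] with sample compression [LW86].

## 3 Preliminary

### 3.1 Notations

Logarithms have base 2. For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm of the entries. Constants in $O(\cdot)$ are absolute unless they involve the size exponent $c$. The set of $b$-bit constants is
$$\mathbb G_b:=\{0,\,2^{-b},\,2\cdot2^{-b},\dots,\,1-2^{-b}\}.$$

Variables come in $D$ *groups* $x=(x_1,\dots,x_D)$, with $x_i\in\mathbb R^{N_i}$. The *grid* is $\prod_i\mathbb G_b^{N_i}$. A polynomial is *set-multilinear* if each monomial contains exactly one variable from each group. For $g$ analytic near $0\in\prod_i\mathbb R^{N_i}$, let $\mathcal T(g)$ be the tensor of derivatives
$$\partial_{1,j_1}\cdots\partial_{D,j_D}\,g(0),$$
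with one derivative in each group. For a set-multilinear $P$, this is its coefficient tensor.

### 3.2 Transformer Blocks

**Definition 3.1 (Transformer).** A Transformer reads $X\in\mathbb R^{n'\times d}$ and applies $m$ sublayers. The input $U\in\mathbb R^{n'\times d}$ of each sublayer is a tokenwise affine function of $X$ and of the earlier sublayer outputs, which allows residual connections. There are three kinds of sublayer.

- *RoPE attention* is a sum of $H$ heads $\mathrm{diag}(A\mathbf 1)^{-1}AUW_V$, where
$$A_{i,j}=\exp(U_{i,*}W_QR_{j-i}W_K^\top U_{j,*}^\top).$$
A fixed mask may set entries of $A$ to zero, leaving at least one in each row.
- An *MLP* has one hidden layer of width at most $d$, with identity, ReLU, GELU or SiLU activation, optionally gated.
- *Layer normalization* centers each row and divides it by $\sqrt{\mathrm{variance}+\eta}$, for a fixed $\eta\ge0$.

An *output* is an affine function of $X$ and the sublayer outputs. The *size* is $\max\{n',d,H\}$. All parameters are arbitrary reals, and arithmetic is exact. An input that causes division by zero counts as a failure.

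The $R_{j-i}$ may be any fixed real matrices. In particular, they may be the RoPE rotations [SAL+24] for any frequencies.

**Definition 3.2 (Embedding).** The constants $x$ in the grid, and possibly a threshold $z\in\mathbb R$, are presented as
$$X=E_1(x_1)+\dots+E_D(x_D)+zE_0 .$$
Here $E_0$ is a fixed matrix and the $E_i:\mathbb G_b^{N_i}\to\mathbb R^{n'\times d}$ are arbitrary functions.

This covers every layout in which each token depends on at most one constant, through any position-dependent table. A constant may occupy many tokens. The text of a fixed formula is a constant summand.

### 3.3 Smooth Circuits

**Definition 3.3 (Smooth circuit).** The nodes of a smooth circuit are real inputs and gates. A gate computes one of
$$uv,\qquad \exp(u),\qquad \mathrm{erf}(u),\qquad \kappa(u):=(1+u^2)^{-1/4},$$
where $u,v$ are real affine combinations of earlier nodes. The output is an affine combination of nodes. The *size* is the number of nodes, and the *depth* is the length of the longest chain of gates.

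**Lemma 3.4 (Smoothing; proof in Appendix B).** Fix an output of a Transformer, a finite set of inputs on which it is defined, and $\xi>0$. Some smooth circuit of depth at most $5m$ and size $O(mn'^2dH)$ approximates that output within $\xi$ on the set.

### 3.4 Pfaffian Functions and Covers

A *Pfaffian chain* of length $r$ and degree $\alpha$ on $\mathbb R^\ell$ is a sequence of analytic functions $f_1,\dots,f_r$ such that each $\partial f_i/\partial u_j$ is a polynomial of degree at most $\alpha$ in $u,f_1,\dots,f_i$.

**Fact 3.5 ([Kho91]; see [GV04]).** Consider $\ell$ polynomials of degrees $\beta_1,\dots,\beta_\ell\geq1$ in $u,f_1,\dots,f_r$. The number of their common zeros in $\mathbb R^\ell$ with invertible Jacobian is at most
$$2^{r(r-1)/2}\beta_1\cdots\beta_\ell\Big(\min\{\ell,r\}\alpha+\sum_i\beta_i-\ell+1\Big)^r .$$

A family of functions has *complexity* at most $\sigma$ if its members are polynomials in the variables and one common chain, and the number of variables, the chain length and all degrees are at most $\sigma$. Neither the number of functions nor their coefficients are restricted. Linear combinations and fixing variables preserve the bound. Products and partial derivatives have complexity $O(\sigma)$.

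A smooth circuit of size $s$ has complexity $O(s)$. Take its gates as the chain, inserting $\exp(-u^2)$ before each $\mathrm{erf}(u)$. Since $\kappa'=-u\kappa^5/2$, each level raises the degree of the derivatives by at most 6.

Roots of equations may be multivalued, so we need the following notion.

**Definition 3.6 (Cover).** A *cover* of $\mathbb R^\ell$ is a set
$$\mathcal N=\{(u,\zeta)\in\mathbb R^\ell\times\mathbb R^q:\Theta(u,\zeta)=0\},$$
where $\Theta$ takes values in $\mathbb R^q$ and $\partial_\zeta\Theta$ is invertible on $\mathcal N$. It has complexity at most $\sigma$ if $\Theta$, together with functions that restrict to the implicit derivatives $\partial\zeta/\partial u$ on $\mathcal N$, has complexity at most $\sigma$.

A cover is a closed submanifold on which $u$ is a local coordinate. We write $\mathrm J\Phi$ for the Jacobian of $\Phi$ in this coordinate. Functions on a cover are restrictions of functions of $(u,\zeta)$, and we measure their complexity jointly with that of the cover.

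The *fiber product* of $T$ covers shares $u$ and keeps a separate $\zeta$ for each factor. It is a cover of complexity $O(T\sigma)$. The product of a cover with a Euclidean space is also a cover. Appending the equations $\Theta=0$ to a system and applying Fact 3.5 gives the following.

**Corollary 3.7.** If $\Phi:\mathcal N\to\mathbb R^\ell$ has complexity at most $\sigma$, then each fiber of $\Phi$ contains at most $2^{O(\sigma^2)}$ points at which $\mathrm J\Phi$ is invertible.

## 4 Eliminating the Embeddings

We remove the tables one group at a time, fixing a random sample of values for the other groups. Section 4.1 finds a point of the embedding space, and tangent directions there, that give the correct derivatives on the sample. The point need not be the embedding of any constant. Section 4.2 passes from the sample to a sizable fraction of all values. Section 4.3 iterates.

### 4.1 From Values to Derivatives

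**Lemma 4.1 (Proof in Appendix A).** Let $\mathcal N$ be a cover of $\mathbb R^\ell$, and let $\Phi:\mathcal N\to\mathbb R^Q$ have complexity at most $\sigma$. Let $L\in\mathbb R^{Q\times N}$ with $N\le\sigma$. Suppose that
$$\{x\in(0,1)^N:\ \|\Phi(\nu)-Lx\|<\epsilon\text{ for some }\nu\in\mathcal N\}$$
has measure at least $\gamma>0$. Then there are $\nu\in\mathcal N$ and $V\in\mathbb R^{\ell\times N}$ with
$$\|\mathrm J\Phi(\nu)V-L\|\le2^{O(\sigma^2)}Q\epsilon/\gamma .$$

### 4.2 From a Sample to the Population

Let $Y$ be a nonempty finite set. For each $y\in Y$, let $\psi_y\ge0$ be a function of complexity at most $\sigma$ on a cover $\mathcal N_y$ of $\mathbb R^\ell$. A point $u\in\mathbb R^\ell$ *fits* $y$ if $\psi_y<1$ at some point of $\mathcal N_y$ over $u$. It *loosely fits* $y$ if $\psi_y\le3$ at some such point.

**Lemma 4.2 (Proof in Appendix A).** There is $T=O(\sigma^4)$, depending only on $\sigma$, such that the following holds for all $\delta\in(0,1]$. Suppose that $T$ independent uniform samples from $Y$ are all fitted by a common point with probability at least $\delta^T/2$. Then some point loosely fits more than a $\delta^2/32$ fraction of $Y$.

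### 4.3 Main Result: Affine Embeddings Suffice

Let $G(e_1,\dots,e_D,z)$ be a smooth circuit with $e_i\in\mathbb R^{\ell_i}$ and $z\in\mathbb R$. Let $E_i:\mathbb G_b^{N_i}\to\mathbb R^{\ell_i}$ be arbitrary. We say that $G$ *brackets* $P$ at $x$ if
$$z\mapsto G(E_1(x_1),\dots,E_D(x_D),z)$$
takes both a positive and a negative value on $[P(x)-2^{1-b},\,P(x)+2^{1-b}]$.

**Theorem 4.3 (Main result, embedding elimination).** There is an absolute constant $C_0$ with the following property. Let $G$ have size at most $s$, where $s\ge\max\{2,D,N_1,\dots,N_D\}$. Let $P$ be set-multilinear with coefficients in $[-1,1]$. Suppose $G$ brackets $P$ on a fraction $\delta>0$ of the grid.

Then there are $\tau\in\mathbb R$, points $e_i$, matrices $V_i\in\mathbb R^{\ell_i\times N_i}$, and a function $h$ analytic near $0$ such that
$$\widetilde G(t,z):=G(e_1+V_1t_1,\dots,e_D+V_Dt_D,z)-\tau$$
satisfies $\widetilde G(t,h(t))=0$ and $\partial_z\widetilde G(0,h(0))\ne0$, and
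$$\log\|\mathcal T(h)-\mathcal T(P)\|\le-b+2^Ds^{C_0}\log(2/\delta).$$

*Proof.* By Sard's theorem, we can choose $\tau$ to be a regular value of all the finitely many functions $G(E_1(x_1),\dots,E_D(x_D),\cdot)$. Take it small enough that $G-\tau$ brackets $P$ wherever $G$ does. Define
$$\mathcal M:=\{(e,z,\omega):\ G(e,z)=\tau,\ \ \omega\,\partial_zG(e,z)=1\}.$$
This is a cover of the $e$-space of complexity $O(s)$. Indeed, the Jacobian determinant in $(z,\omega)$ is $(\partial_zG)^2$. Writing $\partial$ for a derivative in one coordinate of $e$, the implicit derivatives are
$$\partial z=-\omega\,\partial G,\qquad \partial\omega=-\omega^2(\partial\partial_zG-\omega\,\partial G\,\partial_z^2G).$$

Given $V_1,\dots,V_i$, let $F_i$ be the tensor of mixed derivatives of the function $z$ on $\mathcal M$, taken along one column of each of $V_1,\dots,V_i$. Each differentiation adds $O(s)$ to the degree. Hence $F_i$ has complexity $O(s^2)$, uniformly in $i\le D$, and it has at most $s^D$ entries. Let $P_i(x_{i+1},\dots,x_D)$ be the tensor of derivatives of $P$ along one variable of each of the first $i$ groups.

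We prove the following by induction on $i$, starting with $\delta_0=\delta$ and $\epsilon_0=s^D2^{-b}$.

> There are $e_1,\dots,e_i$ and $V_1,\dots,V_i$ such that, for at least a $\delta_i$ fraction of the grid points $(x_{i+1},\dots,x_D)$, some $\nu\in\mathcal M$ over $(e_1,\dots,e_i,E_{i+1}(x_{i+1}),\dots,E_D(x_D))$ satisfies $\|F_i(\nu)-P_i(x_{i+1},\dots,x_D)\|\le\epsilon_i$.

For $i=0$, this follows from the intermediate value theorem and the choice of $\tau$.

For the inductive step, write $x=x_{i+1}$ and $N=N_{i+1}$. Let $y=(x_{i+2},\dots,x_D)$ range over its grid $Y$, which is a single point when $i+1=D$. Call $(x,y)$ *good* if it satisfies the inductive statement.

Fix the first $i$ arguments of $\mathcal M$ to $e_1,\dots,e_i$, and the last $D-i-1$ to the embeddings of $y$. This gives a cover $\mathcal N_y$ of $\mathbb R^{\ell_{i+1}}$. Let $\Phi_y$ be the restriction of $F_i$ to it. Write $P_i(x,y)=L_yx$. The absolute values of the entries of $L_y$ sum to at most $s^D$.

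We will apply Lemma 4.2 to the covers $\mathcal N_y\times\mathbb R^{\ell_{i+1}\times N}$, with base coordinate $(e,V)$, and to the functions
$$\psi_y:=\|\mathrm J\Phi_yV-L_y\|^2/\epsilon'^2 .$$
Their complexity is $O(s^2)$ for every $\epsilon'>0$. The lemma therefore supplies a sample size $T=s^{O(1)}$ that does not depend on $i$ or $\epsilon'$.

Draw $y_1,\dots,y_T$ independently. Let $\gamma$ be the fraction of $x$ for which all pairs $(x,y_j)$ are good. Jensen's inequality gives $\mathbb E\gamma\ge\delta_i^T$. Hence $\gamma\ge\delta_i^T/2$ with probability at least $\delta_i^T/2$.

Fix such a sample. Stack the $\Phi_{y_j}$ into a map $\Phi$ on the fiber product of the $\mathcal N_{y_j}$, and stack the $L_{y_j}$ into $L$. Suppose $x$ is good for all samples. Then there is a point $\nu$ over $E_{i+1}(x)$ such that every $x'\in x+(0,2^{-b})^N$ satisfies
$$\|\Phi(\nu)-Lx'\|\le\sqrt T(\epsilon_i+\epsilon_0)<3T\epsilon_i .$$
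These cubes are disjoint and have total measure $\gamma$. Lemma 4.1 now gives one pair $(e,V)$ that fits every $y_j$, provided that
$$\epsilon':=2^{s^{C_1}}\delta_i^{-T}\epsilon_i$$
for a large enough absolute constant $C_1$.

By Lemma 4.2, some pair $(e_{i+1},V_{i+1})$ loosely fits more than a $\delta_i^2/32$ fraction of $Y$. For this pair, $\mathrm J\Phi_yV_{i+1}$ is $F_{i+1}$, and $L_y$ is $P_{i+1}(y)$. The statement therefore holds for $i+1$ with
$$\delta_{i+1}=\delta_i^2/32,\qquad\epsilon_{i+1}=2\epsilon'.$$

Since $\delta_i\ge(\delta/32)^{2^i}$, we obtain
$$\log\epsilon_D\le-b+D\log s+D(s^{C_1}+1)+2^DT\log(32/\delta)\le-b+2^Ds^{C_0}\log(2/\delta).$$

At $i=D$ we have a point $\nu\in\mathcal M$ over $(e_1,\dots,e_D)$. Near $\nu$, the coordinate $z$ is an analytic function of $e$. Let $h(t)$ be its value at $(e_i+V_it_i)_i$. Then $\mathcal T(h)=F_D(\nu)$ and $P_D=\mathcal T(P)$, which proves the theorem. ∎

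## 5 Hardness

Section 5.1 defines the hard formula. Section 5.2 shows that shallow circuits cannot produce its coefficient tensor. Section 5.3 draws the consequences for Transformers.

### 5.1 The Hard Formula

Let $D\ge2$ be a power of two, and let $k\ge5D^2$ be an integer. Define
$$w_i:=\begin{cases}\lfloor\sqrt2\,k\rfloor&\text{if }w_1+\dots+w_{i-1}\le0,\\-k&\text{otherwise.}\end{cases}$$
Every prefix sum has absolute value at most $2k$. Group $i$ has $N_i=2^{|w_i|}$ variables $x_{i,j}$, indexed by the bit strings $j$ of length $|w_i|$.

**Definition 5.1 (Word polynomial [LST21]).** Given $(j_1,\dots,j_D)$, concatenate in order the strings with $w_i>0$, and separately those with $w_i<0$. Call the tuple *consistent* if one concatenation is a prefix of the other. Set
$$P_{D,k}:=\sum_{\text{consistent }(j_1,\dots,j_D)}x_{1,j_1}\cdots x_{D,j_D}.$$

**Lemma 5.2 (Proof in Appendix B).** The polynomial $P_{D,k}$ has an explicit formula with at most $2^{6k\log D}$ symbols and $\log D$ levels of binary multiplications.

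For large $n$, let $D$ be the largest power of two not exceeding $(\log n)^{1/3}$, and let $k=\lfloor\log n/(6\log D)\rfloor$. Then $k\ge5D^2$. We denote the resulting formula by $A_n$. It has at most $n$ symbols.

### 5.2 Rank of Shallow Circuits

Let $g$ be analytic near $0$, and let $\emptyset\ne S\subseteq[D]$. Arrange the derivatives $(\prod_{i\in S}\partial_{i,j_i})g(0)$ in a matrix $M_S(g)$. Its rows are indexed by the $j_i$ with $w_i>0$, and its columns by the remaining $j_i$. The *relative rank* is
$$\rho_S(g):=\operatorname{rank}M_S(g)\Big/\prod_{i\in S}\sqrt{N_i}.$$
Relative rank is subadditive, and it is multiplicative under Kronecker products. The shape of the matrix gives $\rho_S\le2^{-|w_S|/2}$, where $w_S=\sum_{i\in S}w_i$.

Suppose $S$ contains $u$ positive and $v$ negative weights. Then
$$|\sqrt2u-v|=\frac{|2u^2-v^2|}{\sqrt2u+v}\ge\frac1{\sqrt2|S|}.$$
Using $k\ge5D^2$, we get $|w_S|\ge k/(\sqrt2|S|)-|S|\ge k/(2|S|)$. Therefore
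$$\rho_S(g)\le2^{-k/(4|S|)}\le1. \tag{1}$$

**Lemma 5.3.** Let $\Lambda,j\ge1$ and $\rho\ge2^{-k\Lambda}$. Suppose $\rho_B(g_i)\le\rho$ for all $i\in[r]$ and all $|B|\ge j$. If $\phi$ is analytic near $(g_1(0),\dots,g_r(0))$, then
$$\rho_S(\phi(g_1,\dots,g_r))\le(rD)^D\rho\qquad\text{whenever }|S|\ge4\Lambda j^2 .$$

*Proof.* By the chain rule, $M_S(\phi(g_1,\dots,g_r))$ is a linear combination of at most $(rD)^D$ matrices $\bigotimes_{B\in\pi}M_B(g_{i_B})$, with rows and columns suitably ordered. Here $\pi$ ranges over the partitions of $S$, and $i_B\in[r]$.

If some part has size at least $j$, the product has relative rank at most $\rho$. Otherwise there are at least $4\Lambda j$ parts, and each contributes at most $2^{-k/(4j)}$ by (1). The product then has relative rank at most $2^{-k\Lambda}\le\rho$. ∎

**Lemma 5.4.** Let $\widetilde G(t,z)$ be a smooth circuit of size at most $s$ and depth at most $\Delta$, evaluated at affine functions of $(t,z)$. Let $h$ be analytic near $0$, with $\widetilde G(t,h(t))=0$ and $\partial_z\widetilde G(0,h(0))\ne0$. If $\Lambda\geq1$ and $D\ge(8\Lambda)^{2^{\Delta+1}}$, then
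$$\rho_{[D]}(h)\le\big(s(2D)^{3D}\big)^{\Delta+1}2^{-k\Lambda}.$$

*Proof.* Set $j_0=2$ and $j_{a+1}=4\Lambda j_a^2$. Then $4\Lambda j_a=(8\Lambda)^{2^a}$, so $j_{\Delta+1}\le D$.

Fix $z$. We claim that every affine combination of nodes of depth at most $a$ satisfies
$$\rho_S\le\beta_a:=(s(2D)^D)^a\,2^{-k\Lambda}\qquad\text{for }|S|\ge j_a .$$
For $a=0$, the matrices vanish. The inductive step is Lemma 5.3 with $r\le2$, followed by subadditivity.

Now put $z_0=h(0)$ and $g_i(t)=\partial_z^i\widetilde G(t,z_0)/i!$ for $0\le i\le D$. By finite differences, $M_S(g_i)$ is a limit of linear combinations of $i+1$ matrices $M_S(\widetilde G(\cdot,z))$. Rank bounds are preserved under limits, so $\rho_S(g_i)\le(D+1)\beta_\Delta$ for $|S|\ge j_\Delta$.

At $t=0$, the polynomial $\sum_{i\le D}g_i(t)\zeta^i$ has the simple root $\zeta=0$. Near $t=0$, that root is an analytic function $\phi(g_0(t),\dots,g_D(t))$ of the coefficients. The function $h(t)-z_0$ is $O(\|t\|)$, so it solves the same equation up to $O(\|t\|^{D+1})$. Because the root is simple, the two functions agree up to order $D$. Lemma 5.3 with $r=D+1$ gives
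$$\rho_{[D]}(h)\le(D(D+1))^D(D+1)\beta_\Delta,$$
which implies the stated bound. ∎

**Lemma 5.5.** Fix $c\ge1$. For all large $n$, let $G$ be a smooth circuit of size at most $n^c$ and depth at most $\frac12\log\log\log n$. For every $b$ and all embeddings, $G$ brackets $A_n$ on at most a fraction $2^{1-b/n^{C_0c+1}}$ of the grid.

*Proof.* Suppose the fraction is larger, and put $s=n^c$. Since $2^D\le n$, Theorem 4.3 gives a root $h$ with $\|\mathcal T(h)-\mathcal T(P_{D,k})\|<1$.

The matrix $M_{[D]}(P_{D,k})$ records whether a row string and a column string are prefix-related. Extending each shorter string by zeros exhibits an identity submatrix whose order is the smaller dimension. The same submatrix of $M_{[D]}(h)$ is at distance less than 1 from the identity, so it is invertible. Hence
$$\rho_{[D]}(h)\ge2^{-|w_{[D]}|/2}\ge2^{-k}.$$

Take $\Lambda=(\log\log n)^2$ and $\Delta=\lfloor\frac12\log\log\log n\rfloor$. Then $2^{\Delta+1}\log(8\Lambda)=o(\log\log n)=o(\log D)$, so Lemma 5.4 applies. It yields
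$$k(\Lambda-1)\le(\Delta+1)(c\log n+3D\log(2D)).$$
The left side is $\Theta(\log n\log\log n)$, and the right side is $O(c\log n\log\log\log n)$. This is a contradiction. ∎

### 5.3 Hardness Results

Fix $c\ge1$. Call a Transformer *shallow* if it has size at most $n^c$ and at most $\frac1{10}\log\log\log n$ sublayers. Below, $C$ is a sufficiently large absolute multiple of $c$, and $n$ is sufficiently large.

**Theorem 5.6 (Evaluation).** Let $b\ge n^C$. Take any $2^{n^c}$ shallow Transformers, each with its own arbitrary embedding of $x$ and one real output. The fraction of grid points at which at least one output is within $2^{-b}$ of $A_n(x)$ is at most $2^{-n}$.

In particular, the bound holds for a single Transformer that receives $n^c$ bits of arbitrary input-dependent advice.

*Proof.* Consider one of the Transformers. Lemma 3.4 gives a smooth circuit $F$ that approximates its output within $2^{-b-1}$ at all grid points where the output is defined. Put
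$$G(e_1,\dots,e_D,z):=F(e_1+\dots+e_D)-z .$$
This circuit has size $n^{O(c)}$ and depth at most $\frac12\log\log\log n$. It brackets $A_n$ wherever the Transformer succeeds. By Lemma 5.5, the success fraction is at most $2^{1-b/n^{O(c)}}$. A union bound over the Transformers finishes the proof. ∎

For the decision problem, the Transformer reads $x$ and a threshold $z$, and it must say whether $A_n(x)>z$. It may first generate a chain of thought over a vocabulary of at most $2^{n^c}$ symbols. Each symbol has an arbitrary embedding, and its logit is an output in the sense of Definition 3.1. At each step, a symbol with the largest logit is appended to the input, with ties broken by a fixed order. The run ends with YES or NO within $n^c$ steps.

Let $z^-(x)$ and $z^+(x)$ be the nearest multiples of $2^{-b}$ strictly below and strictly above $A_n(x)$.

**Theorem 5.7 (Decision with chain of thought).** Let $b\ge n^C$. For every shallow Transformer and every embedding as in Definition 3.2, the answers on $(x,z^-(x))$ and $(x,z^+(x))$ are both correct for at most a $2^{-n}$ fraction of the grid points $x$.

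*Proof.* If both answers are correct, the two runs differ. Record their longest common prefix, the next symbol $\alpha$ of the run on $z^-$, and the next symbol $\beta$ of the run on $z^+$. There are $2^{n^{O(c)}}$ possible records.

Fix a record. Let $f(x,z)$ be the logit of $\alpha$ minus the logit of $\beta$, computed with the common prefix appended. This is an output of a Transformer of size at most $2n^c$. For every $x$ with this record,
$$f(x,z^-)\ge0\ge f(x,z^+).$$
One of these inequalities is strict, and the tie-breaking order determines which, independently of $x$. Only finitely many inputs occur, so adding a small constant to $f$ makes both inequalities strict for all such $x$.

By Lemma 3.4, a smooth circuit of size $n^{O(c)}$ and depth at most $\frac12\log\log\log n$ has the same signs at these inputs. Compose it with the map $e_1+\dots+e_D+zE_0$. The resulting circuit brackets $A_n$ at every $x$ with the given record. Apply Lemma 5.5 and sum over the records. ∎

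We now return to the $p$-bit floating-point numbers of [Chi24, CLL+24], whose exponents lie in $[-2^p,2^p)$. Each operation, including an iterated sum or an activation, has relative error $O(2^{-p})$ except on underflow or overflow.

**Corollary 5.8 (Floating point; proof in Appendix B).** Let $b=\lfloor p/2\rfloor\ge n^C$ and $B=2^{p/\log n}$. Consider a shallow floating-point Transformer with an arbitrary embedding. Suppose all parameters and all entries of $X$ have magnitude at most $B$. Suppose also that every computed value of $\mathrm{variance}+\eta$ is at least $1/B$. Then its output is within $2^{-b-1}$ of $A_n(x)$ on at most a $2^{-n}$ fraction of the grid.

Finally, a little more depth removes the obstruction.

**Proposition 5.9.** A Transformer with affine embeddings, size $O(n)$ and at most $\log\log n$ sublayers outputs $A_n(x)-z$ exactly, for all real $x$ and $z$.

*Proof.* Give each variable its own token and its own coordinate. One head with $W_Q=0$ and $W_V=n'I$ collects all the values in every token. A gated MLP multiplies exactly, because
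$$uv=\mathrm{ReLU}(u)\,v-\mathrm{ReLU}(-u)\,v .$$
By Lemma 5.2, $\log D$ such sublayers of width $O(n)$ evaluate the formula, with the additions done by the affine maps. The total is $1+\log D\le\log\log n$ sublayers. ∎

## 6 Conclusion

When constants have polynomially many bits and the network has a smaller polynomial size, shallow RoPE-based Transformers cannot evaluate arithmetic formulas. This needs no complexity assumption, and it holds for every way of embedding the constants. The reason is Theorem 4.3: a network that is accurate on a noticeable part of a fine grid already has the correct mixed derivatives at some point of its embedding space, where rank arguments apply.

## 7 Discussion

The exponent $C$ is large, and we have not optimized it. Some gap between $b$ and the size is unavoidable without a new Boolean lower bound. Suppose that formula evaluation over $\mathbb Z$ is in non-uniform $\mathsf{TC}^0$. Then one could embed each constant by its bits, collect them with one head, and simulate each level of threshold gates exactly by a ReLU MLP. This would give constant depth and size $\mathrm{poly}(n,b)$.

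Our results leave three cases open. First, one quantity is always numerical: the output in Theorem 5.6, or the threshold in Theorem 5.7. We do not know whether the threshold can also have an arbitrary table. Second, Corollary 5.8 does not cover networks that use numbers of magnitude $2^{\Omega(p)}$ to amplify rounding errors. Third, for small alphabets, including the Boolean formula value problem, the bound of [CLL+24] remains conditional.

# Appendix

## A Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** The set in the hypothesis is open, so it contains a compact set $X_0$ of measure at least $\gamma/2$. By compactness, there is an $R$ such that each $x\in X_0$ has a witness $\nu=(u,\zeta)$ with $\|u\|,\|\zeta\|\le R$. Put $\mu=\epsilon^2/(2(R+1)^2)$ and $g(x,\nu)=\Phi(\nu)-Lx$.

*Selecting witnesses.* For $a$ in the unit ball of $\mathbb R^\ell$, consider the function
$$\nu\mapsto\|g(x,\nu)\|^2+\mu\|u-a\|^2+\mu\|\zeta\|^2 .$$
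It attains its minimum, because $\mathcal N$ is closed. For $x\in X_0$, the minimum is less than $2\epsilon^2$. A minimizer therefore satisfies $\|g\|<2\epsilon$ and the critical point equation
$$\Gamma(x,\nu):=u+(\mathrm J\zeta)^\top\zeta+\mu^{-1}(\mathrm J\Phi)^\top g=a .$$
The map $\Gamma$ has complexity $O(\sigma)$.

For each $x$, the critical values of $\Gamma(x,\cdot)$ form a null set by Sard's theorem. The set of pairs $(x,a)$ with $a$ critical is a countable union of compact sets, so it is measurable. By Fubini's theorem, we can fix $a$ in the unit ball that is a regular value for almost every $x$. Define
$$Z:=\{(x,\nu)\in(0,1)^N\times\mathcal N:\ \Gamma=a,\ \det\partial_u\Gamma\ne0,\ \|g\|<2\epsilon\}.$$
This is an $N$-dimensional manifold on which $x$ is a local coordinate. Its projection contains almost all of $X_0$. Its volume with respect to $dx$ is therefore at least $\gamma/2$.

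*Bounding the variation.* Let $\partial_j$ denote the derivative in $x_j$ along $Z$. For $r\in[Q]$ and $j\in[N]$, consider the map
$$Z\to(0,1)^{N-1}\times(-2\epsilon,2\epsilon),\qquad(x,\nu)\mapsto\big((x_i)_{i\ne j},\,g_r\big).$$
Its Jacobian determinant has absolute value $|\partial_jg_r|$.

A fiber consists of solutions of $\Gamma=a$, $g_r=\text{const}$ in the unknowns $(\nu,x_j)$. By the Schur complement formula, this system has Jacobian determinant $\det(\partial_u\Gamma)\cdot\partial_jg_r$. Corollary 3.7 shows that each fiber has at most $K=2^{O(\sigma^2)}$ points with $\partial_jg_r\ne0$. The area formula gives
$$\int_Z|\partial_jg_r|\,dx\le4\epsilon K .$$

Summing over $r$ and $j$, we find a point of $Z$ at which
$$\sum_{r,j}|\partial_jg_r|\le8\epsilon KQN/\gamma .$$
At that point, let $V=\partial u/\partial x$ along $Z$. The matrix $(\partial_jg_r)$ is $\mathrm J\Phi(\nu)V-L$, which proves the lemma. ∎

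**Proof of Lemma 4.2.** Let $K=2^{O(\sigma^4)}$ be the bound of Corollary 3.7 for complexity $O(\sigma^2)$. Put $T=2\lceil\sigma\rceil+2\lceil\log K\rceil+2$. Suppose that no point loosely fits more than a fraction $\theta:=\delta^2/32$ of $Y$.

For $I\subseteq Y$, let $\mathcal N_I$ be the fiber product of the $\mathcal N_y$ with $y\in I$, and put $\mathcal N_\emptyset=\mathbb R^\ell$. For each $I$ that is fitted by a common point, fix a witness in $\mathcal N_I$. There are finitely many witnesses, so for some $\mu>0$ the functions
$$\tilde\psi_y:=\psi_y+\mu\|\zeta_y\|^2$$
are less than 2 at all of them.

*Few candidates.* Define $\Xi_I:\mathcal N_I\times\mathbb R^I\to\mathbb R^\ell\times\mathbb R^I$ by
$$\Xi_I(\nu,\lambda):=\Big(u+\sum_{y\in I}\lambda_y(\mathrm J\tilde\psi_y)^\top,\ (\tilde\psi_y)_{y\in I}\Big).$$
By Sard's theorem, we can choose $a\in\mathbb R^\ell$ and $\tau\in(2,3)^Y$ such that, for every $I$:

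- $\tau_I$ is a regular value of $(\tilde\psi_y)_{y\in I}$ on $\mathcal N_I$;
- $(a,\tau_I)$ is a regular value of $\Xi_I$.

Let $\mathcal C_I$ be the set of $u$-coordinates of the points of $\Xi_I^{-1}(a,\tau_I)$. If $|I|\le\ell$, then $\Xi_I$ has complexity $O(\sigma^2)$, so $|\mathcal C_I|\le K$.

*Compression.* Suppose the set $I_0$ of sampled elements is fitted by a common point. Minimize $\|u-a\|^2$ over
$$\{\nu\in\mathcal N_{I_0}:\ \tilde\psi_y\le\tau_y\text{ for all }y\in I_0\}.$$
This set is nonempty and closed, and its $\zeta$-coordinates are bounded. A minimizer therefore exists.

Let $I\subseteq I_0$ index the constraints that are tight at the minimizer. Their gradients are independent by the choice of $\tau$, so $|I|\le\ell$. The Lagrange multiplier rule gives $u\in\mathcal C_I$. Moreover, $u$ loosely fits every sample.

*Union bound.* There are at most $2^T$ ways to choose at most $\ell$ positions in the sample. The samples at those positions determine at most $K$ candidates. Each candidate loosely fits all the remaining samples with probability at most $\theta^{T-\ell}\le\theta^{T/2}$. Since $K\le2^{T-1}$, the probability that the whole sample has a common fit is at most
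$$2^TK\theta^{T/2}\le\tfrac12(16\theta)^{T/2}<\tfrac12\delta^T .$$
This contradicts the hypothesis. ∎

## B Remaining Proofs

**Proof of Lemma 3.4.** Put $\kappa_\lambda(u)=\sqrt\lambda\,\kappa(\lambda u)=(\lambda^{-2}+u^2)^{-1/4}$. As $\lambda\to\infty$, we have
$$\kappa_\lambda(u)\to u^{-1/2},\qquad\kappa_\lambda(u)^2\to u^{-1}$$
locally uniformly on $u>0$. We also have $(u\,\kappa_\lambda(u))^2\to|u|$ uniformly on $\mathbb R$.

Use these expressions for every inverse square root, reciprocal and absolute value in the network, writing $\mathrm{ReLU}(u)=(u+|u|)/2$. The resulting circuit converges to the Transformer at each input where the latter is defined. One value of $\lambda$ therefore works for the whole finite set.

The rotations are constant matrices, so they belong to the affine maps. Attention has depth 5: products for the scores, $\exp$, $\kappa$ of the row sum, squaring, and multiplication by the numerator. Layer normalization has depth 3. GELU, ReLU and SiLU have depths 2, 3 and 4, and gating adds one. Each sublayer uses $O(n'^2dH)$ gates. ∎

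**Proof of Lemma 5.2.** Read $j_1,\dots,j_D$ in order. After a consistent initial segment of length $i$, one concatenation extends the other by an *overhang* of $|w_1+\dots+w_i|\le2k$ bits. The sign of the prefix sum says which concatenation is longer.

The old overhang and $j_i$ determine whether consistency continues and, if it does, the new overhang. Conversely, the two overhangs determine $j_i$: either it is their concatenation, or it is a prefix of the old overhang. Thus $P_{D,k}$ is the sum of the entries of a row vector $Y_1\cdots Y_D$. Each $Y_i$ has dimensions at most $W=4^k$, and its entries are variables or zeros.

Multiply along a balanced binary tree. This uses $\log D$ levels of multiplications and at most $W(2W)^{\log D}$ leaves. Including operators and parentheses, the length is at most $4W(2W)^{\log D}\le2^{6k\log D}$. ∎

**Proof of Corollary 5.8.** Compare the computation with the exact Transformer that has the same stored parameters, including the stored rotation matrices. For large $n$, the bound $B$ exceeds the size and the number of sublayers.

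There is an absolute constant $c_0\ge2$ with the following property. Suppose the exact and computed values available to a sublayer are bounded by $M$, where $B\le M\le2^{o(p)}$. Suppose they differ by at most $\xi$, where $2^{-p}\le\xi\le M^{-c_0}$. Then the exact and computed outputs are bounded by $M^{c_0}$ and differ by at most $M^{c_0}\xi$. We check each kind of sublayer.

- For affine maps and MLPs, the claim follows from the Lipschitz bounds for products and activations.
- For layer normalization, the computed value of $\mathrm{variance}+\eta$ is at least $1/B$. The exact value is therefore at least $1/(2B)$, and the inverse square root is $M^{O(1)}$-Lipschitz in this range.
- For attention, the scores have magnitude $M^{O(1)}$ and absolute error $M^{O(1)}\xi$. Their exponentials and the positive row sums thus have relative error $M^{O(1)}\xi$. Each numerator has absolute error at most $M^{O(1)}\xi$ times its row sum, which gives the claim after division.

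All exponentials lie between $2^{-2^{o(p)}}$ and $2^{2^{o(p)}}$, so there is no overflow. An underflow contributes at most $2^{p-2^p}$, which is negligible even after division by a row sum.

Apply this property to the $m$ sublayers and to the output map. Since $c_0^m=(\log\log n)^{O(1)}=o(\log n)$, all values passed between sublayers are bounded by $B^{O(c_0^m)}=2^{o(p)}$. The total error is at most
$$2^{-p}B^{O(c_0^m)}=2^{-p+o(p)}\le2^{-b-1}.$$
Wherever the floating-point output is within $2^{-b-1}$ of $A_n(x)$, the exact output is therefore within $2^{-b}$. Theorem 5.6 completes the proof. ∎
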